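\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\alg}[1]{\textbf{#1}}
\newcommand{\Ex}{\mathbb{E}}

\title{A Square-Root Law for Open-Loop Scheduling in Planar Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how much traffic wireless links can carry if none of them learns anything about the others. We work in the physical (SINR) model in the plane, with path-loss exponent $\alpha>2$, threshold $\beta\ge1$ and link lengths in a known range $[1,\Delta]$. In an \emph{open-loop} algorithm, each link decides when and at what power to transmit from its own traffic, its own position and shared random bits, without sensing or feedback. We give such an algorithm that stabilizes an $\Omega(1/\sqrt{\log\Delta})$ fraction of the throughput region of a centralized scheduler with power control, improving on $\Omega(1/\log\Delta)$. We prove that this order is optimal among open-loop algorithms.

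For links that know their length but not their position, we find the optimal order against every length-monotone, sublinear power assignment with a factor-two margin over the noise. It is $1/\log\Delta$ against mean power and $1/\log\log\Delta$ against uniform power, and random access at linear power attains it.
\end{abstract}

\maketitle

\section{Introduction}

Wireless links interfere with one another, and finding out who interferes with whom takes communication over the same contested channel. It is therefore useful to know how well links can do without finding out. We study this for packets that arrive at random. The usual measure of performance is the \emph{efficiency ratio}: the fraction of the throughput region of an optimal centralized scheduler \cite{TE92} on which an algorithm keeps all queues bounded.

\'Asgeirsson, Halld\'orsson and Mitra \cite{AHM} showed that in the SINR model a link needs very little information. In their algorithm \alg{Reflect}, a link with arrival rate $m_u$ transmits with probability $2.5\,m_u$. Let $\Delta$ be the ratio of the largest to the smallest link length. The efficiency of \alg{Reflect} is constant under linear power and $\Omega(\Delta^{-\alpha})$ under any length-monotone, sublinear power assignment. Letting the length classes take turns raises the latter bound to $\Omega(1/\log\Delta)$. These guarantees are \emph{open-loop}: they do not depend on any link reacting to what happens on the channel. To our knowledge, $\Omega(1/\log\Delta)$ is still the best open-loop guarantee against the throughput regions of uniform power, mean power and power control.

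In this paper we ask for the best efficiency that any open-loop algorithm can have, when each link may use all of its own data and may choose its own power. We work in the plane with $\alpha>2$. One might expect the answer to be $1/\log\Delta$, since a link has to allow for interference from every length class. Against mean power and against power control, the answer is in fact $\Theta(1/\sqrt{\log\Delta})$. In our algorithm every link still transmits with probability $2.5\,m_u$, at close to linear power. The gain comes from correlating the coins of different links through their positions and a public random string.

The idea is as follows. Group the $\log\Delta$ length classes into $B$ bands. Making the bands take turns costs a factor $B$, and thinning each band until its own interference is tolerable costs a factor $(\log\Delta)/B$. Paid separately, these costs multiply to $\log\Delta$. We let the bands take turns in small random patches of the plane instead. The patches of a band are smaller than its links, so the draw that gives a link its turn also thins its band. Only the larger of the two costs is then paid, and $B\approx\sqrt{\log\Delta}$ balances them.

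We also settle the case of links that know their length but not their position. Here \alg{Reflect} at linear power is optimal up to a constant factor against every power assignment considered in \cite{AHM}, and we give a formula for its efficiency. Against uniform power the formula gives $\Theta(1/\log\log\Delta)$. So if radios have a common maximum power, lowering the power of the short links improves exponentially on partitioning by length.

Section~\ref{sec:alg} gives the algorithm and the theorems. Section~\ref{sec:model} has the formal model and Section~\ref{sec:related} covers earlier work. The two halves of the square-root law are proved in Sections~\ref{sec:stab} and~\ref{sec:opt}, and Section~\ref{sec:free} treats links without positions.

\section{Algorithm and Results}
\label{sec:alg}

A network is a finite set $L$ of links in the Euclidean plane. Link $u$ has a sender $s_u$, a receiver $r_u$, a length $\ell_u\in[1,\Delta]$ and an arrival rate $m_u$. The bound $\Delta\ge4$ is known to all links. Throughout, the path-loss exponent is $\alpha>2$, the SINR threshold is $\beta\ge1$ and the noise is $N\ge0$. We write $\log$ for $\log_2$.

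Let $\Lambda^*$ be the throughput region with unrestricted power control, and let $\Lambda_P\subseteq\Lambda^*$ be the region for a power assignment $P:[1,\Delta]\to(0,\infty)$. We call $P$ \emph{admissible} if $P(\ell)$ is non-decreasing, $P(\ell)/\ell^\alpha$ is non-increasing, and $P(\Delta)/\Delta^\alpha\ge2\beta N$. These are the conditions used in \cite{AHM}. For $\tau\in[0,1]$, let $P_\tau$ be an admissible multiple of $\ell^{\tau\alpha}$. The cases $\tau=0,\frac12,1$ are uniform, mean and linear power. The assignment $P$ only defines the benchmark; an algorithm chooses its own powers.

Fix a constant $0<\epsilon\le(\alpha-2)/4$ and a signal level $\sigma>0$ with $\sigma\ge2\beta N$. Put
\[
B=\bigl\lceil\sqrt{1+\log\Delta}\,\bigr\rceil,\qquad K=2^B,\qquad q=\frac1{18B},\qquad \rho_k=\Delta K^{-k-1}.
\]
For $0\le k<B$, \emph{band} $k$ consists of the links with length in $(\rho_k,K\rho_k]$. Since $K^B>\Delta$, every link is in a band, and band $0$ holds the longest links. A \emph{$k$-cell} is a half-open square of the grid with side $\rho_k$. The \emph{neighborhood} of a cell consists of the cell and the eight around it.

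In each slot, the public random string supplies a fair bit $\xi$ and \emph{marks} each cell of each grid with probability $q$. All these choices are independent. A link reads only $O(B)$ of them per slot.

\begin{algorithm}
\caption{Clearing (one slot, at a link $u$ in band $k$)}
\begin{algorithmic}[1]
\STATE Call $u$ \emph{enabled} if all of the following hold:\\
\quad(i) $k\equiv\xi\pmod 2$;\\
\quad(ii) the $k$-cell of $r_u$ is marked;\\
\quad(iii) for every $j<k$, the neighborhood of the $j$-cell of $s_u$ has no marked $j$-cell
\STATE $e_k\leftarrow\frac12q(1-q)^{9k}$ (the probability of being enabled)
\IF{$u$ is enabled}
\STATE Transmit with probability $\min\{1,\,2.5\,m_u/e_k\}$, at power $\sigma K^{\epsilon k}\ell_u^\alpha$
\ENDIF
\end{algorithmic}
\end{algorithm}

The first two theorems form our main result.

\begin{theorem}
\label{th:upper}
\alg{Clearing} is open-loop and has efficiency $\Omega(1/\sqrt{\log\Delta})$ against $\Lambda^*$, and hence against every $\Lambda_P$. The constant depends only on $\alpha$, $\beta$ and $\epsilon$.
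\end{theorem}

A link of length $\ell$ uses power at most $\sigma\Delta^\epsilon\ell^{\alpha-\epsilon}$. For $\tau<1$ we may take $\sigma=P_\tau(\Delta)/\Delta^\alpha$ and $\epsilon\le(1-\tau)\alpha$, and then no link exceeds its power under $P_\tau$.

\begin{theorem}
\label{th:lower}
Fix $0<\tau<1$. Every open-loop algorithm, whatever powers it uses, has efficiency $O(1/\sqrt{\log\Delta})$ against $\Lambda_{P_\tau}$, and hence against $\Lambda^*$.
\end{theorem}

An open-loop algorithm is \emph{position-free} if a link uses its endpoints only through its length. To describe the best such algorithms, let $P$ be admissible, and note that $P$ is then continuous. Let $1=\hat\ell_1<\dots<\hat\ell_J\le\Delta$ be the lengths at which the received signal halves. That is, $\hat\ell_j$ is the least length with $P(\hat\ell_j)/\hat\ell_j^\alpha=2^{1-j}P(1)$, and $J$ is the last index for which there is one. Define
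\[
H(P)=\sum_{j=1}^J\frac{P(\hat\ell_j)}{P(\hat\ell_1)+\dots+P(\hat\ell_j)} .
\]

\begin{theorem}
\label{th:free}
For every admissible $P$, the best efficiency of a position-free open-loop algorithm against $\Lambda_P$ is $\Theta(1/H(P))$. Against $\Lambda^*$ it is $\Theta(1/\log\Delta)$. The constants depend only on $\alpha$ and $\beta$. \alg{Reflect} at linear power attains both bounds, in the first case without exceeding $P$.
\end{theorem}

For linear power $J=1$. For $P_\tau$ with fixed $\tau<1$ we have $J=\Theta(\log\Delta)$. The $j$th term of $H$ is $1/j$ if $\tau=0$, and is at least $1-2^{-\tau/(1-\tau)}$ if $0<\tau<1$. The optimal open-loop efficiencies are therefore as follows.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
Benchmark & Without positions & With positions\\ \hline
Linear power \cite{AHM} & $\Theta(1)$ & $\Theta(1)$\\
Uniform power & $\Theta(1/\log\log\Delta)$ & $\Omega(1/\log\log\Delta)$\\
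$P_\tau$, fixed $0<\tau<1$ & $\Theta(1/\log\Delta)$ & $\Theta(1/\sqrt{\log\Delta})$\\
Power control & $\Theta(1/\log\Delta)$ & $\Theta(1/\sqrt{\log\Delta})$
\end{tabular}
\end{center}

We do not know whether positions help against uniform power.

The optimality in Theorem~\ref{th:free} has a version that holds network by network, with a sharp constant. Call a rate vector $\lambda$ \emph{transparent} for $L$ if some random sequence of power vectors, designed with full knowledge of $L$, has the following property: when any one link $v$ is translated to any place and the sequence is left unchanged, $v$ has throughput at least $\lambda_v$.

\begin{theorem}
\label{th:e}
Let $c=\exp(1+\beta N/\sigma)$. In each slot let link $u$ transmit independently with probability $1-e^{-cm_u}$ at power $\sigma Z\ell_u^\alpha$, where $Z$ is a fresh exponential variable of mean $1$ (so powers are unbounded). This algorithm stabilizes $\lambda/c$ for every network and every transparent $\lambda$. The fraction $1/c$ equals $1/e$ if $N=0$ and tends to $1/e$ as $\sigma\to\infty$. No position-free open-loop algorithm guarantees a fraction larger than $1/e$.
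\end{theorem}

\section{Some Preliminaries}
\label{sec:model}

Write $d$ for Euclidean distance and $d_{vu}=d(s_v,r_u)$. Endpoints of different links may coincide. In a slot each link $v$ uses a power $\pi_v\ge0$, and its \emph{signal} is $\pi_v/\ell_v^\alpha$. Link $u$ \emph{succeeds} if $\pi_u>0$ and
\begin{equation}
\label{eq:sinr}
\frac{\pi_u}{\ell_u^\alpha}\ \ge\ \beta\Bigl(N+\sum_{v\ne u,\ \pi_v>0}\frac{\pi_v}{d_{vu}^\alpha}\Bigr).
\end{equation}
A term with $d_{vu}=0$ is infinite. If the signal of $u$ is at least $2\beta N$, then $u$ succeeds whenever the interference is at most $1/(2\beta)$ times its signal.

A set of links is \emph{feasible} if all of them succeed together under some powers, and \emph{$P$-feasible} if they do so under the powers $P(\ell_v)$. The regions $\Lambda^*$ and $\Lambda_P$ are the convex hulls of the indicator vectors $\mathbf 1_S$ of the feasible and the $P$-feasible sets $S$ \cite{TE92}.

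Arrivals at link $u$ are i.i.d.\ over slots, with mean $m_u>0$ and finite variance, and are independent across links. Queues start empty. A success removes one packet if there is one. An algorithm \emph{stabilizes} $m$ if the expected queue lengths stay bounded. Its \emph{efficiency against} $\Lambda$ is the supremum of the $\gamma$ such that it stabilizes every $m\in\gamma\Lambda$ on every network with lengths in $[1,\Delta]$.

\begin{defn}
An algorithm is \emph{open-loop} if the power of link $u$ in slot $t$ is a function of $t$, of the name, endpoints, rate and arrivals of $u$, of its private random bits, and of a public random string. The network is chosen independently of all random bits.
\end{defn}

Acknowledgments thus serve only to delete delivered packets, and a link that transmits with an empty queue sends a dummy packet. We use \alg{Reflect} in this form. The version in \cite{AHM} idles when the queue is empty, although its analysis does not rely on this. Idling only removes interference, so all our stability results hold with it as well. Our impossibility results concern open-loop algorithms only, and do not cover gains from idling or from other uses of feedback.

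The \emph{throughput} of link $u$ is $\liminf_{T\to\infty}\frac1T\sum_{t\le T}\Pr(u\text{ succeeds in slot }t)$.

\begin{lemma}
\label{lem:queue}
If the queue of $u$ is stable, then its throughput is at least $m_u$. Conversely, if the successes of $u$ are i.i.d.\ over slots, independent of its arrivals, and have probability $\mu>m_u$, then its queue is stable.
\end{lemma}

\begin{proof}
The queue length is at least the number of arrivals minus the number of successes, which gives the first claim. For the second, the length satisfies $Q_t=\max\{0,Q_{t-1}+A_t-O_t\}$, where $A_t$ counts arrivals and $O_t$ indicates a success. This is a reflected random walk started at $0$, so Kingman's bound \cite{Kingman} gives $\Ex Q_t\le\operatorname{Var}(A_1-O_1)/(2(\mu-m_u))$.
\end{proof}

\section{Related work}
\label{sec:related}

The closest work is \cite{AHM}. Its bounds hold in every metric space and keep the given power assignment. Ours use the plane and let the links choose their powers.

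More is known when links can learn about one another. With carrier sensing, the companion paper \cite{AHM2} obtains efficiency $\Omega(1/\log^2n)$ on $n$ links. Kesselheim \cite{Kess} obtains similar bounds from acknowledgments and a global clock. He also shows that without a global clock, protocols that transmit at uniform power have efficiency $O((\log n)/n)$. Theorem~\ref{th:free} escapes this bound by lowering powers. Halld\'orsson and Tonoyan approximate weighted capacity under power control within $O(\log^*\Delta)$ \cite{HT1}, and within $O(\log\log\Delta)$ using the assignments $P_\tau$ \cite{HT2}. This gives higher efficiency than ours to a scheduler that knows the conflict graph. Chaporkar and Proutiere \cite{CP} reach optimal throughput without messages, through links that adapt to observed interference. Theorem~\ref{th:lower} shows that such guarantees are out of reach for open-loop algorithms.

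The lower bounds of \cite{HM} and \cite{HT2} for distributed scheduling concern the time to clear a fixed set of requests. The former is a symmetry-breaking bound for links of equal length. The latter is a loss of $\Omega(\log\Delta/\log\log\Delta)$ for random access with common probabilities and a fixed $P_\tau$, $0<\tau<1$. Communication without feedback on a single collision channel was studied by Massey and Mathys \cite{MM}, and schedules that tolerate changes of topology in graphs by Chlamtac and Farag\'o \cite{CF}.

Several of our tools are borrowed. Goussevskaia, Oswald and Wattenhofer \cite{GOW} use one grid per length class, and the benefit of slightly sublinear power is exploited in \cite{HT2}. The load in Section~\ref{sec:free} is a smoothed form of the interference measure of Fangh\"anel, Kesselheim and V\"ocking \cite{FKV}. They compare that measure with optimal power control in the plane to within $O(\log\Delta)$, so Lemma~\ref{lem:load}(b) and the resulting $\Omega(1/\log\Delta)$ guarantee are essentially theirs. The thinning in Section~\ref{sec:opt} follows the idea of Mat\'ern's hard-core processes. Lemma~\ref{lem:transparent} adapts the received-power accounting used for CDMA capacity (see \cite{Hanly}). The product formula in the proof of Theorem~\ref{th:e} is the standard one for Rayleigh fading \cite{KB,DHK}, and the matching bound $1/e$ is the classical Aloha calculation.

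\section{Proof of Stability}
\label{sec:stab}

We begin with a packing bound that holds whatever powers the benchmark uses.

\begin{lemma}
\label{lem:pack}
Let $\lambda\in\Lambda^*$ and let $\mathcal D$ be a closed disc of radius $R$. Then
\[
\sum_{v:\,s_v\in\mathcal D}\lambda_v\min\{1,\ell_v/R\}^\alpha\le\kappa:=2\cdot3^\alpha .
\]
The same holds with $r_v$ in place of $s_v$.
\end{lemma}

\begin{proof}
By linearity it suffices to treat a non-empty feasible set $S$ that has all its senders, or all its receivers, in $\mathcal D$. Let $\pi$ be powers under which $S$ succeeds. Put $z_v=(\ell_v/(\ell_v+2R))^\alpha$, so that $3^{-\alpha}\min\{1,\ell_v/R\}^\alpha\le z_v\le1$. We show that $\sum_{v\in S}z_v\le2$.

If the senders are in $\mathcal D$, then $d_{vu}\le\ell_u+2R$, and \eqref{eq:sinr} gives $\pi_u\ge z_u\sum_{v\ne u}\pi_v$. Hence $2\pi_u\ge z_u\sum_v\pi_v$, and we sum over $u$.

If the receivers are in $\mathcal D$, then $d_{vu}\le\ell_v+2R$. So the interference of $v$ on any other link is at least $z_v$ times the signal of $v$. For the link $u$ with the weakest signal, \eqref{eq:sinr} gives $\sum_{v\ne u}z_v\le1$.
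\end{proof}

The next lemma bounds the interference from a range of lengths. In it, $C$ depends only on $\alpha$.

\begin{lemma}
\label{lem:load}
Let $\lambda\in\Lambda^*$, let $x$ be a point, and put $w_v=(\ell_v/d(s_v,x))^\alpha\in(0,\infty]$. With all sums taken over links of length in $[a,b]$:
\begin{enumerate}
\item[(a)] for $R\ge b$, \ $\sum_{v:\,d(s_v,x)\ge R}\lambda_vw_v\le C(b/R)^{\alpha-2}$;
\item[(b)] $\sum_v\lambda_v\min\{1,w_v\}\le C(1+\log(b/a))$;
\item[(c)] for $G>1$, \ $\sum_v\lambda_v\min\{1,w_v/G\}\le C\bigl(1+\log(b/a)/\log G\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The annulus around $x$ with radii $2^iR$ and $2^{i+1}R$ is covered by $O((2^iR/b)^2)$ discs of radius $b$. By Lemma~\ref{lem:pack}, the links with senders in one such disc have $\sum\lambda_v\ell_v^\alpha\le\kappa b^\alpha$. The annulus therefore contributes $O((b/(2^iR))^{\alpha-2})$. Sum over $i\ge0$.

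(b) Senders within distance $a$ of $x$ contribute at most $\kappa$, by Lemma~\ref{lem:pack}. If $R/2<d(s_v,x)\le R$, then $\min\{1,w_v\}\le2^\alpha\min\{1,\ell_v/R\}^\alpha$, so each such annulus contributes at most $2^\alpha\kappa$. At most $1+\log(b/a)$ annuli cover the distances from $a$ to $b$, and (a) covers the rest.

(c) If $w_v\le\sqrt G$, then $w_v/G\le\min\{1,w_v\}/\sqrt G$. These links satisfy the bound by (b), since $\sqrt G\ge\max\{1,\frac12\log G\}$. The other links have $d(s_v,x)<\ell_v/g$, where $g=G^{1/(2\alpha)}$. Cover $[a,b]$ by at most $1+\log(b/a)/\log g$ ranges of the form $[R,gR)$. Within one range these links have $d(s_v,x)<R\le\ell_v$, so their $\lambda_v$ sum to at most $\kappa$ by Lemma~\ref{lem:pack}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $m=\gamma\lambda$ with $\lambda\in\Lambda^*$ and $\gamma=\delta/(180B)$, where $\delta\le1$ is a constant chosen below. Since $(1-q)^{9k}\ge1-9kq\ge\frac12$, we have $e_k\ge q/4=1/(72B)$. So for a link $v$ in band $k$,
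\[
2.5\,m_v/e_k\le180Bm_v=\delta\lambda_v\le1 .
\]
In particular, every link $v$ transmits with probability exactly $2.5\,m_v$.

Fix a slot and a link $u$ in band $k$, and condition on the event $E$ that $u$ transmits. Define $w_v$ with $x=r_u$. Let $X_v$ indicate that $v$ transmits, let $j(v)$ be the band of $v$, and put
\[
Y=\sum_{v\ne u}X_v\min\bigl\{1,\,K^{\epsilon(j(v)-k)}w_v\bigr\}.
\]
Without the minimum, this is the interference at $r_u$ divided by the signal of $u$. That signal is at least $2\beta N$, so $u$ can fail only if $Y>1/(2\beta)$.

The event $E$ fixes $\xi$ and the private coin of $u$. It also says that the $k$-cell of $r_u$ is marked and that $9k$ other cells are not. Given $E$, every cell except the $k$-cell of $r_u$ is therefore marked with probability at most $q$. Thus $\Pr(X_v=1\mid E)\le\delta\lambda_v$ for all $v\ne u$. By rule (ii),
\begin{equation}
\label{eq:thin}
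\Pr(X_v=1\mid E)\le q\delta\lambda_v
\end{equation}
unless $v$ is in band $k$ and $r_v$ is in the same $k$-cell as $r_u$. We split $\Ex(Y\mid E)$ into four parts.

\begin{enumerate}
\item \emph{Band $k$, with the receiver in the cell of $r_u$.} The cell lies in a disc of radius $\rho_k$, and these links are longer than $\rho_k$. By Lemma~\ref{lem:pack} they contribute at most $\kappa\delta$.

\item \emph{The rest of band $k$.} By \eqref{eq:thin} and Lemma~\ref{lem:load}(b) with $b/a=K$, the contribution is at most $q\delta C(1+B)=O(\delta)$.

\item \emph{Bands $j<k$.} Here $K^{\epsilon(j-k)}\le K^{-\epsilon}$. By \eqref{eq:thin} and Lemma~\ref{lem:load}(c) with $G=K^\epsilon$, each band contributes at most $q\delta C(1+1/\epsilon)$. There are fewer than $B$ such bands, so the total is $O(\delta)$.

\item \emph{Bands $j=k+t$ with $t\ge1$.} By rule (i), only $t\ge2$ matters. The $k$-cell of $r_u$ is marked, so by rule (iii) every enabled link in such a band has its sender at distance at least $\rho_k$ from $r_u$. Its length is at most $\rho_kK^{1-t}$. By Lemma~\ref{lem:load}(a), the band contributes at most
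\[
\delta CK^{\epsilon t-(\alpha-2)(t-1)}\le\delta CK^{-(\alpha-2)t/4},
\]
where we used $t-1\ge t/2$ and $\epsilon\le(\alpha-2)/4$. The sum over $t$ is $O(\delta)$.
\end{enumerate}

So $\Ex(Y\mid E)\le1/(4\beta)$ for a suitable constant $\delta=\delta(\alpha,\beta,\epsilon)$. By Markov's inequality, $u$ then fails with conditional probability at most $\frac12$. It therefore succeeds with probability at least $1.25\,m_u$ in each slot, independently of other slots and of the arrivals. Lemma~\ref{lem:queue} gives stability, and $\gamma=\Omega(1/\sqrt{\log\Delta})$.
\end{proof}

\noindent\textbf{Remark:} For Bernoulli arrivals at these rates, the bound in the proof of Lemma~\ref{lem:queue} shows that every queue has expected length at most $4.5$ at all times.

\section{Proof of Optimality}
\label{sec:opt}

We now prove Theorem~\ref{th:lower}. We surround a random point with one random link of each length, and test a link whose receiver is at that point. The tested link and the surrounding link of the same length have the same distribution. So if the tested link often overcomes the interference, the surrounding link does too. But only a constant number of surrounding links can do so at once.

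Put $h=\lfloor\log_3\Delta\rfloor$ and $\eta=\frac12\min\{\tau,1-\tau\}$. Let $D\ge2$ be a constant, fixed in Lemma~\ref{lem:feas}. For $x\in\{0,1\}^h$ let $\phi(x)=D\sum_{i=1}^hx_i3^i$. If $i$ is the highest position at which $x$ and $y$ differ, then
\begin{equation}
\label{eq:cantor}
\tfrac12D3^i\le|\phi(x)-\phi(y)|\le\tfrac32D3^i .
\end{equation}
For $1\le j\le h$, let $l(x,j)$ be the link with receiver $(\phi(x),0)$ and sender $(\phi(x),3^j)$. Let $\mathcal U$ be the finite set of all these links.

Choose $x$ uniformly at random. Independently for each $j$, obtain $y^j$ from $x$ by redrawing the bits in positions $1,\dots,j$. Let $t_j$ be the number of consecutive positions $j,j-1,\dots$ on which $y^j$ agrees with $x$. The $t_j$ are independent, and $\Pr(t_j\ge t)\le2^{-t}$ for all real $t\ge0$.

Say that an index $i$ \emph{spoils} an index $j\ne i$ if $t_i\ge\eta|i-j|$. Let $G_j$ be the event that no index spoils $j$. Then
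\begin{equation}
\label{eq:good}
\Pr(G_j)\ge g:=\prod_{n\ge1}(1-2^{-\eta n})^2>0 .
\end{equation}
Let $A_j$ be the set of indices $i\ne j$ that are spoiled by no index other than $j$. Both $G_j$ and $A_j$ are determined by $x$ and $(y^i)_{i\ne j}$.

\begin{lemma}
\label{lem:feas}
If $D=D(\alpha,\beta,\tau)$ is large enough, then $\{l(y^i,i):i\in A_j\}$ is always $P_\tau$-feasible.
\end{lemma}

\begin{proof}
Let $i<k$ be in $A_j$ and put $n=k-i$. Since $k$ does not spoil $i$, we have $t_k<\eta n$, and so $k-t_k>i$. The highest position at which $y^k$ differs from $x$ is $k-t_k$, while $y^i$ agrees with $x$ above position $i$. By \eqref{eq:cantor}, the two links are at distance at least $\frac12D3^{k-\eta n}$.

Under $P_\tau$, the interference of a link $v$ on a link $u$, divided by the signal of $u$, is $(\ell_v^\tau\ell_u^{1-\tau}/d_{vu})^\alpha$. For our two links, taken in either order, $\ell_v^\tau\ell_u^{1-\tau}\le3^{k-2\eta n}$. So this ratio is at most $(2/D)^\alpha3^{-\alpha\eta n}$. The total at any link is at most $2(2/D)^\alpha\sum_{n\ge1}3^{-\alpha\eta n}$, which is below $1/(2\beta)$ for large $D$.
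\end{proof}

The $j$th \emph{test network} is $L_j=\{l(y^i,i):i\in A_j\}\cup\{l(x,j)\}$. The key lemma says that no choice of powers serves many of the tests.

\begin{lemma}
\label{lem:key}
Fix a power for every link of $\mathcal U$. Let $E_j$ be the event that $G_j$ holds and $l(x,j)$ succeeds in $L_j$ under these powers. Then
\[
\sum_{j=1}^h\Pr(E_j)^2\le C_0:=2\bigl(1+(2D)^\alpha\bigr).
\]
\end{lemma}

\begin{proof}
Write $S(y,i)$ for the signal of $l(y,i)$, and put $T_j=(2D)^{-\alpha}\sum_{i\in A_j}S(y^i,i)$. By \eqref{eq:cantor}, the sender of $l(y^i,i)$ is within $(1+\frac32D)3^i\le2D3^i$ of the receiver of $l(x,j)$. Hence $E_j$ implies that $S(x,j)>0$ and $S(x,j)\ge T_j$.

Let $W_j$ be the event that $G_j$ holds, $S(y^j,j)>0$ and $S(y^j,j)\ge T_j$. Suppose that $W_j$ holds for $n\ge1$ indices, and take the one among them with the smallest $S(y^j,j)$. Each of the other $n-1$ indices is unspoiled, and so lies in $A_j$. Therefore
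\[
S(y^j,j)\ge T_j\ge(2D)^{-\alpha}(n-1)S(y^j,j),
\]
and $n\le1+(2D)^\alpha$. It follows that $\sum_j\Pr(W_j)\le C_0/2$.

It remains to show that $\Pr(W_j)\ge\frac12\Pr(E_j)^2$. Let $\bar x$ denote the bits of $x$ above position $j$, and condition on $\bar x$. The variable $\omega=(x,(y^i)_{i\ne j})$ determines $G_j$, $T_j$ and $E_j$. Let $\omega'$ be a conditionally independent copy of $\omega$, with first coordinate $x'$. Then $x'$ is a uniform extension of $\bar x$ that is independent of $\omega$. So $(\omega,x')$ has the same conditional law as $(\omega,y^j)$.

Suppose that $E_j$ holds for both $\omega$ and $\omega'$, and that $S(x',j)\ge S(x,j)$. Then $W_j$ holds for $(\omega,x')$. By the symmetry between $\omega$ and $\omega'$, the supposed event has conditional probability at least $\frac12\Pr(E_j\mid\bar x)^2$. Averaging over $\bar x$ and applying Jensen's inequality completes the proof.
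\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Suppose that an open-loop algorithm stabilizes $\gamma\Lambda_{P_\tau}$ on all networks. Give each link of $\mathcal U$ a fixed name and Bernoulli arrivals of rate $\gamma/2$. By Lemma~\ref{lem:feas}, every test network is a union of two $P_\tau$-feasible sets, so these rates lie in $\gamma\Lambda_{P_\tau}$. By Lemma~\ref{lem:queue}, the link $l(x,j)$ has throughput at least $\gamma/2$ in $L_j$, for every outcome of the sampling.

Run the algorithm on all of $\mathcal U$, independently of the sampling. Since it is open-loop, its powers on any $L\subseteq\mathcal U$ have the same law as in a run on $L$ alone. In each slot, Lemma~\ref{lem:key} and the Cauchy--Schwarz inequality give $\sum_j\Pr(E_j)\le\sqrt{C_0h}$, whatever powers were chosen. Average this over the run and over the first $T$ slots, and let $T\to\infty$. The sampling has finitely many outcomes, so
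\[
\frac\gamma2\sum_{j=1}^h\Pr(G_j)\le\sqrt{C_0h}.
\]
By \eqref{eq:good}, $\gamma\le2\sqrt{C_0}/(g\sqrt h)=O(1/\sqrt{\log\Delta})$.
\end{proof}

\section{Links without Positions}
\label{sec:free}

Position-free algorithms are governed by a single quantity. For a point $x$ and a rate vector $m$, put
\[
\psi_v(x)=\frac{\beta\ell_v^\alpha}{\beta\ell_v^\alpha+d(s_v,x)^\alpha},\qquad I(m)=\sup_x\sum_vm_v\psi_v(x).
\]
We call $I(m)$ the \emph{load} of $m$. In the notation of Lemma~\ref{lem:load}, $\psi_v=\beta w_v/(1+\beta w_v)$.

\subsection{Load and transparent rates}

\begin{lemma}
\label{lem:transparent}
If $\lambda$ is transparent, then $I(\lambda)\le1$.
\end{lemma}

\begin{proof}
By continuity it suffices to consider points $x$ that are not senders. Fix a power vector $\pi$, and put $f_v=\pi_v/d(s_v,x)^\alpha$ and $F=\sum_vf_v$. Suppose that $v$ would succeed if it alone were translated so that its receiver is at $x$. Then $F>0$ and $\pi_v/\ell_v^\alpha\ge\beta(F-f_v)$, which rearranges to $\psi_v(x)\le f_v/F$. So the values $\psi_v(x)$ of all such links sum to at most $1$. Averaging over the sequence of power vectors gives $\sum_v\lambda_v\psi_v(x)\le1$.
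\end{proof}

The next lemma restates the stability argument of \cite{AHM} in terms of the load.

\begin{lemma}
\label{lem:reflect}
\alg{Reflect} with powers $\sigma\ell_u^\alpha$, where $\sigma\ge2\beta N$, stabilizes every $m$ with $I(m)\le1/15$.
\end{lemma}

\begin{proof}
Taking $x=s_u$ shows that $m_u\le1/15$, so the transmission probabilities are well defined. Now take $x=r_u$, and let $X_v$ indicate that $v$ transmits. A transmission of $u$ fails only if $\sum_{v\ne u}X_v\min\{1,2\beta w_v\}\ge1$. Since $\min\{1,2\beta w_v\}\le3\psi_v$, this has probability at most $7.5\,I(m)\le\frac12$. So $u$ succeeds with probability at least $1.25\,m_u$, and Lemma~\ref{lem:queue} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:e}]
Let $m=\lambda/c$ with $\lambda$ transparent. Link $v$ transmits with probability $p_v=1-e^{-\lambda_v}$. Fix $u$, take $x=r_u$, and put $\nu=\beta N/\sigma$. A transmission of $u$ succeeds when $Z_u\ge\nu+\beta\sum_{v\ne u}X_vZ_vw_v$. This has probability
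\[
e^{-\nu}\prod_{v\ne u}\Ex e^{-\beta X_vZ_vw_v}=e^{-\nu}\prod_{v\ne u}(1-p_v\psi_v).
\]
By convexity, $1-p_v\psi_v=(1-\psi_v)+\psi_ve^{-\lambda_v}\ge e^{-\lambda_v\psi_v}$. Also $\psi_u(r_u)=\beta/(1+\beta)\ge\frac12$, so Lemma~\ref{lem:transparent} gives $\sum_{v\ne u}\lambda_v\psi_v\le1-\lambda_u/2$. Hence $u$ succeeds in each slot with probability at least
\[
(1-e^{-\lambda_u})\,e^{-\nu-1+\lambda_u/2}=\frac{2\sinh(\lambda_u/2)}{c}>\frac{\lambda_u}c=m_u .
\]
Lemma~\ref{lem:queue} gives stability.

For the last claim, take $n+1$ links of length $1$, of which $n$ have their senders at the receiver of the remaining link $u$. Round robin shows that the rates $1/(n+1)$ are transparent. Suppose that a position-free algorithm guarantees a fraction $\gamma$. Run it on $M>n$ distinctly named links of length $1$ and rate $\gamma/(n+1)$, and give our links $n+1$ distinct names chosen at random from these.

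Link $u$ succeeds only if the other $n$ links are silent. In a slot where a fraction $p$ of the $M$ names transmit, it therefore succeeds with probability at most
\[
p(1-p)^n\Bigl(\frac M{M-n}\Bigr)^n\le\frac1{n+1}\Bigl(\frac n{n+1}\Bigr)^n\Bigl(\frac M{M-n}\Bigr)^n .
\]
By Lemma~\ref{lem:queue}, the right side is at least $\gamma/(n+1)$. Letting $M\to\infty$ and then $n\to\infty$ gives $\gamma\le1/e$.
\end{proof}

\subsection{The load of a feasible set}

Fix an admissible $P$. From here on, write
\[
p_j=P(\hat\ell_j),\qquad M_j=p_1+\dots+p_j,\qquad\theta_j=p_j/M_j,\qquad\sigma_j=p_j/\hat\ell_j^\alpha=2^{1-j}P(1).
\]
Thus $H=H(P)=\sum_j\theta_j$. All constants in this subsection depend only on $\alpha$ and $\beta$.

\begin{lemma}
\label{lem:heavy}
There is a $P$-feasible set $S$ with $I(\mathbf 1_S)=\Omega(H)$.
\end{lemma}

\begin{proof}
For a constant $D\ge1$, let $R_j=D(M_j/\sigma_j)^{1/\alpha}=D\hat\ell_j\theta_j^{-1/\alpha}$. Give link $j$ the receiver $(R_j,0)$ and the sender $(R_j,\hat\ell_j)$, for $1\le j\le J$. Since $R_{j+1}\ge2^{1/\alpha}R_j$, links $i\ne j$ are at distance at least $c_1\max\{R_i,R_j\}$, where $c_1=1-2^{-1/\alpha}$. The interference at link $j$ is therefore at most
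\[
\frac{M_j}{(c_1R_j)^\alpha}+\sum_{i>j}\frac{p_i}{(c_1R_i)^\alpha}\le(c_1D)^{-\alpha}\sum_{i\ge j}\sigma_i\le2(c_1D)^{-\alpha}\sigma_j .
\]
For large $D$ this is at most $\sigma_j/(2\beta)$, so the set is $P$-feasible. The sender of link $j$ is within $2R_j$ of the origin, so $\psi_j(0)\ge\theta_j/(1+(2D)^\alpha)$.
\end{proof}

\begin{lemma}
\label{lem:light}
Every $P$-feasible set $S$ has $I(\mathbf 1_S)=O(H)$.
\end{lemma}

\begin{proof}
Fix $x$, and put $R_v=\ell_v+d(s_v,x)$ and $z_v=(\ell_v/R_v)^\alpha\le1$. Since $\psi_v(x)\le2^\alpha\beta z_v$, it suffices to bound $\sum_{v\in S}z_v$.

Order $S$ by non-decreasing $R_v$. If $u$ precedes $v$, then $d_{uv}$ and $d_{vu}$ are at most $2R_v$. Let $F_v$ be the total power of $v$ and its predecessors. Condition \eqref{eq:sinr} at $v$ gives $z_v(F_v-P(\ell_v))\le2^\alpha P(\ell_v)$, and hence
\begin{equation}
\label{eq:share}
z_v\le C_1P(\ell_v)/F_v,\qquad C_1=2^\alpha+1 .
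\end{equation}
Let $S_j$ consist of the links of $S$ with signal in $(\sigma_j/2,\sigma_j]$. The sets $S_1,\dots,S_J$ partition $S$, and for $j<J$ the lengths in $S_j$ lie in $[\hat\ell_j,\hat\ell_{j+1})$. Condition \eqref{eq:sinr} at the first link of $S_j$ gives
\begin{equation}
\label{eq:class}
\sum_{v\in S_j}z_v\le1+2^{\alpha+1}.
\end{equation}

We will charge the links to the union $U$ of the intervals $U_j=[\ln p_j,\,1+\ln M_j]$. The length of $U_j$ is $|U_j|=1+\ln(1/\theta_j)$, and both its endpoints are non-decreasing in $j$. If $\theta_j\le\frac12$, then $U_j$ adds at most $\ln(M_j/M_{j-1})=-\ln(1-\theta_j)\le2\theta_j$ to the union of the earlier intervals. Otherwise $|U_j|\le2\le4\theta_j$. Hence $|U|\le4H$.

Call $j$ \emph{steep} if $j=J$ or $p_{j+1}>2p_j$, and \emph{flat} otherwise. For steep $j$, the intervals $[\ln p_j,\ln(2p_j)]$ are disjoint subsets of $U$. So there are $O(H)$ steep indices, and by \eqref{eq:class} their links contribute $O(H)$.

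Now let $j$ be flat. The powers in $S_j$ lie in $[p_j,2p_j]$. The lengths lie in $[\hat\ell_j,2\hat\ell_j]$, because $(\hat\ell_{j+1}/\hat\ell_j)^\alpha=2p_{j+1}/p_j\le4$. Put $k_j=\theta_j^{-1/(\alpha-2)}\ge1$. Call $v\in S_j$ \emph{far} if $d(s_v,x)\ge2k_j\hat\ell_j$, and \emph{near} otherwise. By Lemma~\ref{lem:load}(a) and $z_v\le w_v$, the far links of $S_j$ contribute at most $Ck_j^{2-\alpha}=C\theta_j$. So all far links together contribute $O(H)$.

To each near link $v$ assign the interval
\[
Y_v=\bigl(\ln(F_v-P(\ell_v)/2),\ \ln F_v\bigr].
\]
These intervals are disjoint, and $|Y_v|\ge P(\ell_v)/(2F_v)\ge z_v/(2C_1)$ by \eqref{eq:share}. A near link $v\in S_j$ has $z_v\ge(3k_j)^{-\alpha}$, so \eqref{eq:share} gives $F_v\le2C_1(3k_j)^\alpha p_j$. Also $F_v-P(\ell_v)/2\ge p_j/2$. Since $\ln k_j\le|U_j|/(\alpha-2)$ and $|U_j|\ge1$, every point of $Y_v$ is within $C_2|U_j|$ of $U_j$, for a constant $C_2$.

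Extend each connected component of $U$ on both sides by $C_2$ times its length. The resulting set contains every $Y_v$ and has measure at most $(1+2C_2)|U|$. The near links therefore contribute at most $2C_1(1+2C_2)|U|=O(H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:free}]
If $m\in\gamma\Lambda_P$, then $I(m)=O(\gamma H)$ by Lemma~\ref{lem:light} and convexity. By Lemma~\ref{lem:reflect}, \alg{Reflect} at linear power has efficiency $\Omega(1/H)$. With $\sigma=P(\Delta)/\Delta^\alpha$, sublinearity gives $\sigma\ell^\alpha\le P(\ell)$. If $m\in\gamma\Lambda^*$, then $I(m)=O(\gamma\log\Delta)$ by Lemma~\ref{lem:load}(b), because $\psi_v\le\beta\min\{1,w_v\}$. This gives efficiency $\Omega(1/\log\Delta)$ against $\Lambda^*$.

Conversely, suppose that a position-free algorithm stabilizes $\gamma\Lambda_P$ on all networks. Take the set $S$ of Lemma~\ref{lem:heavy}, with Bernoulli arrivals of rate $\gamma/2$ on every link. Translating one link leaves a union of two $P$-feasible sets, which the algorithm must stabilize at these rates. The translation does not change the law of the powers that the algorithm uses. By Lemma~\ref{lem:queue}, the vector $\frac\gamma2\mathbf 1_S$ is therefore transparent. Lemma~\ref{lem:transparent} now gives $\gamma\le2/I(\mathbf 1_S)=O(1/H)$. Taking $P$ to be mean power gives the bound $O(1/\log\Delta)$ against $\Lambda^*$.
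\end{proof}

\end{document}
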